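\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A Layer-Cake Proof of Optimal Caching and User Association in Hetnets with Disjoint Pico Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous wireless network (Hetnet) with wireless backhaul, the benefit of serving a user from a pico base station depends on what that station has cached. Cui, Lai, Hanly and Whiting showed that the total service time is minimized by caching the most popular files and associating users by a threshold rule. Their model has disjoint pico cells, a common file popularity, backhaul links faster than the direct macro links, and rate ratios that are not constant on any set of positive area. In this paper, we give a short proof of their theorem under the same assumptions. First, we bound the pico time that any design spends on requests whose rate ratio exceeds a given level. One design attains this bound at all levels, which settles caching and association together. Then, we integrate over the levels and read off the unique optimal pico time. No relaxation, duality or differentiation is needed. Finally, an example explains two details of the original description of this pico time that have to be made precise.
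\end{abstract}

\section{Introduction}

Hetnets add low-power pico base stations (BSs) to a macro cell, and gain capacity because these BSs can transmit in parallel \cite{Ghosh}. With a wireless backhaul, part of the gain is lost, since the macro BS spends time forwarding files to the pico BSs. Caches reduce this loss, and so the choice of the stored files is coupled with the choice of the BS serving each user. For overlapping small cells, the placement problems studied in \cite{Shanmugam,Poularakis} are NP-hard.

Disjoint pico cells admit exact solutions. In \cite{Borst}, Borst, Hanly and Whiting treat finitely many users without caches, and obtain an association rule based on the ratio of the pico rate to the macro rate. In \cite{Hanly}, Hanly, Liu and Whiting extend the rule to a continuum of users. They define the threshold of a cell by inverting its load, and locate the optimal pico time by comparing the sum of the thresholds with one. In \cite{Cui}, Cui, Lai, Hanly and Whiting add caches and a wireless backhaul. Their main result, \cite[Theorem~1]{Cui}, is that most-popular caching and threshold association are jointly optimal.

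The proof in \cite{Cui}, which is the only one we know of, has two stages. For a fixed pico time, the authors relax the binary caching variables, minimize a Lagrangian over the association and then over the caching, differentiate the dual function, and apply Lagrangian sufficiency. To optimize the pico time, they differentiate the resulting value by means of the mean value theorem and a remainder estimate. Existence and uniqueness are argued from compactness and strict convexity.

In this paper, we derive the theorem from a single inequality. Consider the time that a pico BS spends on requests whose rate ratio exceeds $r$. It is at most the available pico time $f$. It is also at most the time $F(r)$ needed to serve all such requests when the most popular files are cached. The claimed design spends exactly $\min\{f,F(r)\}$ for every $r$, and the macro time saved by any design is the integral over $r$ of the time so spent. This proves optimality for fixed $f$, directly over binary caches. It also expresses the saving as the area under the threshold curve, so that the best $f$ is the point where an integrand changes sign.

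Integration over levels is the classical layer-cake method, familiar from the bathtub principle and the Hardy--Littlewood rearrangement inequality \cite[Theorems~1.13, 1.14 and 3.4]{LiebLoss}. Our observation is that the bound at each level also disposes of the discrete caching variables. The model, the decomposition into cells and the form of the solution are those of \cite{Cui}. The proof, given in Appendices A and B, relies only on Tonelli's theorem and the intermediate value theorem. Remark~\ref{rem:compare} compares our statement with the original one, and records one clarification and one boundary correction.

\section{System Model}

We use the model of \cite{Cui}. A macro BS covers a compact set $\mathcal K\subset\mathbb R^2$. Pico BS $l\in\mathcal L\triangleq\{1,\dots,L\}$ covers a measurable set $\mathcal K_l\subseteq\mathcal K$ of positive area. These sets are disjoint, and $\mathcal K_0$ is the rest of $\mathcal K$. There are $N$ files of equal size, indexed by $\mathcal N\triangleq\{1,\dots,N\}$, with popularities $p_1\ge\dots\ge p_N\ge0$ summing to one. Requests for file $n$ have intensity $p_n\lambda(d\xi)$, where $\lambda$ has a continuous positive density on $\mathcal K$.

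The bandwidth is $W>0$. Per unit of bandwidth, the macro BS reaches location $\xi$ at rate $R_0(\xi)$, pico BS $l$ reaches $\xi\in\mathcal K_l$ at rate $R_l(\xi)$, and the backhaul to pico BS $l$ has rate $B_l$. The functions $R_0$ and $R_l$ are continuous, bounded, and bounded away from zero, and $R_0<B_l$ on $\mathcal K_l$. All pico BSs may transmit during a common pico time $f\geq 0$, in which the macro BS is silent.

Pico BS $l$ has room for $C_l\in\{0,\dots,N\}$ files, and $s_{l,n}\in\{0,1\}$ indicates whether it stores file $n$. A measurable function $x_{l,n}:\mathcal K_l\to[0,1]$ gives the share of a request for file $n$ that this BS serves. The macro BS sends the other share directly. When $s_{l,n}=0$, it must also send the pico share over the backhaul. We write $\mathbf s_l\triangleq(s_{l,n})_{n\in\mathcal N}$ and $\mathbf x_l\triangleq(x_{l,n})_{n\in\mathcal N}$.

\section{Problem Formulation}

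Without pico BSs, the requests from $\mathcal K_l$ would take macro time $m_l\triangleq\int_{\mathcal K_l}\frac{\lambda(d\xi)}{WR_0(\xi)}$, for $l=0,\dots,L$. Put $\tau_0\triangleq m_0$ and $m\triangleq\sum_{l=0}^Lm_l$. Under a design $(\mathbf s_l,\mathbf x_l)$, cell $l\in\mathcal L$ takes macro time
\begin{align}
M_l(\mathbf s_l,\mathbf x_l)\triangleq\sum_{n=1}^Np_n\int_{\mathcal K_l}\bigg(&\frac{1-x_{l,n}(\xi)}{WR_0(\xi)}\nonumber\\
&+\frac{(1-s_{l,n})x_{l,n}(\xi)}{WB_l}\bigg)\lambda(d\xi).\label{eq:M}
\end{align}

\begin{Prob}[Minimum Total Time]\label{prob:main}
Find the minimum $\tau^*$ of $f+\tau_0+\sum_{l=1}^LM_l(\mathbf s_l,\mathbf x_l)$ over $f\ge0$ and over designs which satisfy, for every $l\in\mathcal L$,
\begin{equation}
\sum_{n=1}^Np_n\int_{\mathcal K_l}\frac{x_{l,n}(\xi)}{WR_l(\xi)}\lambda(d\xi)\le f,\qquad
\sum_{n=1}^Ns_{l,n}\le C_l.\label{eq:constr}
\end{equation}
\end{Prob}

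The cells interact only through $f$. Hence Problem~\ref{prob:main} splits as follows.

\begin{Prob}[Master Problem]\label{prob:master}
Minimize $\tau(f)\triangleq f+\tau_0+\sum_{l=1}^L\tau_l(f)$ over $f\ge0$, with $\tau_l(f)$ as in Problem~\ref{prob:sub}.
\end{Prob}

\begin{Prob}[Subproblem for Cell $l$]\label{prob:sub}
Given $f\ge0$, find the minimum $\tau_l(f)$ of $M_l(\mathbf s_l,\mathbf x_l)$ subject to \eqref{eq:constr}.
\end{Prob}

We shall exhibit minimizers, so their existence requires no separate argument.

\section{Optimality Properties}

\subsection{Optimal Solution}

For $\xi\in\mathcal K_l$ and $s\in\{0,1\}$, define the rate ratio
\[
\rho_l(\xi,s)\triangleq\frac{R_l(\xi)}{R_0(\xi)}-\frac{(1-s)R_l(\xi)}{B_l}.
\]
It is the macro time saved by one unit of pico time spent at $\xi$ on a file with caching state $s$. We have $0<\rho_l(\xi,0)\le\rho_l(\xi,1)\le\bar\rho_l$, where $\bar\rho_l\triangleq\sup_{\xi\in\mathcal K_l}\rho_l(\xi,1)<\infty$. Let
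\[
\mathcal A_l(r,s)\triangleq\{\xi\in\mathcal K_l:\rho_l(\xi,s)>r\}.
\]
As in \cite{Cui}, we assume throughout that the area of $\mathcal A_l(r,s)$ is continuous in $r$. Equivalently, each set $\{\xi:\rho_l(\xi,s)=r\}$ has zero area.

We measure demand in units of pico time by $\mu_l(d\xi)\triangleq\lambda(d\xi)/(WR_l(\xi))$. Put $\bar f_l\triangleq\mu_l(\mathcal K_l)$, $\bar f\triangleq\max_l\bar f_l$ and $S_{C_l}\triangleq\sum_{n=1}^{C_l}p_n$. The \emph{load} of cell $l$ above level $r\ge0$ is
\[
F_l(r)\triangleq S_{C_l}\,\mu_l(\mathcal A_l(r,1))+(1-S_{C_l})\,\mu_l(\mathcal A_l(r,0)).
\]
This function is continuous and nonincreasing, with $F_l(0)=\bar f_l$ and $F_l(\bar\rho_l)=0$. Denote its smallest zero by $\hat\rho_l\le\bar\rho_l$.

Call $r\ge0$ a \emph{threshold} of cell $l$ at time $f$ if
\begin{equation}
F_l(r)\le f\quad\text{and}\quad r\,(f-F_l(r))=0.\label{eq:thr}
\end{equation}
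This means $F_l(r)=f$ when $f\le\bar f_l$, and $r=0$ when $f>\bar f_l$, which is the prescription of \cite{Cui}. By continuity and monotonicity of $F_l$, the thresholds at $f$ form a nonempty interval. Let $\rho_l(f)$ be any one of them. Whatever the choice,
\begin{equation}
F_l(\rho_l(f))=\min\{f,\bar f_l\},\label{eq:inv}
\end{equation}
and $\rho_l(f)$ is therefore strictly decreasing on $[0,\bar f_l]$. It is zero beyond $\bar f_l$.

We first solve the subproblem.

\begin{Lem}\label{lem:sub}
For every $f\ge0$ and every choice of thresholds, Problem~\ref{prob:sub} is solved by
\begin{align}
s^*_{l,n}&=\mathbf 1\{n\le C_l\},\label{eq:s}\\
x^*_{l,n}(\xi,f)&=\mathbf 1\{\rho_l(\xi,s^*_{l,n})>\rho_l(f)\},\label{eq:x}
\end{align}
and the macro time saved is
\begin{equation}
m_l-\tau_l(f)=\int_0^\infty\!\min\{f,F_l(r)\}\,dr=\int_0^f\!\rho_l(u)\,du.\label{eq:area}
\end{equation}
\end{Lem}
\begin{IEEEproof}
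See Appendix A.
\end{IEEEproof}

Substituting \eqref{eq:s} and \eqref{eq:x} into \eqref{eq:M} gives the same value in the form used in \cite{Cui}:
\begin{align}
\tau_l(f)={}&S_{C_l}\int_{\mathcal K_l\setminus\mathcal A_l(\rho_l(f),1)}\frac{\lambda(d\xi)}{WR_0(\xi)}\nonumber\\
&+(1-S_{C_l})\int_{\mathcal K_l\setminus\mathcal A_l(\rho_l(f),0)}\frac{\lambda(d\xi)}{WR_0(\xi)}\nonumber\\
&+(1-S_{C_l})\frac{\lambda(\mathcal A_l(\rho_l(f),0))}{WB_l}.\label{eq:value}
\end{align}

Next, we solve the master problem.

\begin{Lem}\label{lem:master}
Problem~\ref{prob:master} has exactly one minimizer $f^*$. It is the only time at which the thresholds can be chosen so that
\begin{equation}
\sum_{l=1}^L\rho_l(f^*)=1.\label{eq:edge}
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $f^*=0$ if and only if $\sum_l\hat\rho_l\le1$, which holds in particular when $\sum_l\bar\rho_l\le1$;
\item[(ii)] $f^*=\bar f$ if and only if $\sum_l\rho_l(\bar f)\ge1$ for some choice of thresholds;
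\item[(iii)] in all other cases, $0<f^*<\bar f$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The two lemmas give the theorem of Cui, Lai, Hanly and Whiting.

\begin{Thm}\label{thm:main}
In the model of Section~II, suppose that the area of each $\mathcal A_l(r,s)$ is continuous in $r$. Then the time $f^*$ of Lemma~\ref{lem:master} is the unique optimal pico time for Problem~\ref{prob:main}. For every choice of thresholds, $f^*$ together with
\begin{align*}
s^*_{l,n}&=\mathbf 1\{n\le C_l\},\\
x^*_{l,n}(\xi)&=\mathbf 1\{\rho_l(\xi,s^*_{l,n})>\rho_l(f^*)\}
\end{align*}
is an optimal solution, and $F_l(\rho_l(f^*))\le f^*$ for all $l\in\mathcal L$. The minimum total time is $\tau^*=f^*+\tau_0+\sum_{l=1}^L\tau_l(f^*)$, with $\tau_l$ given by \eqref{eq:area} or \eqref{eq:value}.
\end{Thm}
\begin{IEEEproof}
A feasible design with pico time $f$ costs at least $\tau(f)$, which exceeds $\tau(f^*)$ for $f\ne f^*$ by Lemma~\ref{lem:master}. By Lemma~\ref{lem:sub}, the stated design is feasible and costs $\tau(f^*)$. The load bound is part of \eqref{eq:thr}.
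\end{IEEEproof}

\begin{Rem}[Comparison with \cite{Cui}]\label{rem:compare}
The original theorem describes $f^*$ through \cite[Lemma~2]{Cui}, from which Lemma~\ref{lem:master} differs in two details. First, \cite{Cui} does not say which threshold to take when there are several. The choice does not affect optimality, but it matters for \eqref{eq:edge}. For the model without caches, \cite{Hanly} handles this point by stating the condition as a pair of inequalities.

Second, \cite{Cui} separates cases (i) and (iii) by $\bar\rho_l$ instead of $\hat\rho_l$. The two numbers coincide when $C_l\ge1$ and $\mathcal K_l$ lies in the closure of its interior. Indeed, for $0\le r<\bar\rho_l$ the set $\mathcal A_l(r,1)$ is nonempty and relatively open, so it then has positive area, and $F_l(r)\ge p_1\mu_l(\mathcal A_l(r,1))>0$. With empty caches, case (iii) can be false if $\bar\rho_l$ is used. Section~V exhibits both phenomena.
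\end{Rem}

\subsubsection{Homogeneous Scenario}

Suppose that all cells have the same load function $F$. At time $F(1/L)$, the number $1/L$ is a threshold of every cell, and these thresholds sum to one. Lemma~\ref{lem:master} and \eqref{eq:area} then give one formula in place of the three cases of \cite[Corollary~2]{Cui}.

\begin{Cor}
Under the assumptions of Theorem~\ref{thm:main}, if $F_l=F$ for all $l\in\mathcal L$, then $f^*=F(1/L)$ and $\tau^*=m-L\int_{1/L}^\infty F(r)\,dr$.
\end{Cor}

\subsection{Impact of Bandwidth and Cache Size}

By \eqref{eq:area},
\[
\tau^*=\min_{f\ge0}\Big(m+f-\sum_{l=1}^L\int_0^\infty\min\{f,F_l(r)\}\,dr\Big).
\]
Both $m$ and $F_l$ are proportional to $1/W$, and rescaling $f$ shows that $\tau^*$ is too. Enlarging $C_l$ cannot lower $F_l$ at any level, so it cannot raise $\tau^*$. Thus the monotonicity in \cite[Theorem~2]{Cui} also follows without derivatives. The strict decrease in the cache size asserted there does not always hold: if $\sum_l\bar\rho_l\le1$, then $\tau^*=m$ for all cache sizes.

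\section{Numerical Example}

The following example illustrates Remark~\ref{rem:compare} and plays no role in the proofs. Let $\mathcal K$ consist of two disjoint closed unit squares $\mathcal K_1$ and $\mathcal K_2$, and let $t\in[0,1]$ be the horizontal coordinate within each square. Take $W=1$, $R_0=1$, $B_l=2$, $R_l=(1+t)/2$, and $\lambda(d\xi)=lR_l(\xi)\,d\xi$ on $\mathcal K_l$. Then $\mu_l$ is $l$ times area, $\bar f_l=l$, $\bar\rho_l=1$ and $m=9/4$.

First let $C_1=C_2=N$. Then $F_l(r)=l\min\{1,2(1-r)\}$ for $r\in[0,1]$. At time $1$, the thresholds of cell $1$ fill $[0,1/2]$, and the only threshold of cell $2$ is $3/4$. The choice $(1/4,3/4)$ satisfies \eqref{eq:edge}, so $f^*=1\in(0,\bar f)$ and $\tau^*=13/8$. The smallest thresholds sum to $3/4$ and the largest to $5/4$, so neither of these conventions would give \eqref{eq:edge}.

Now let $C_1=C_2=0$. Then $\rho_l(\xi,0)$ ranges over $[1/4,1/2]$, so $\hat\rho_1+\hat\rho_2=1$ and $f^*=0$. However, $\bar\rho_1+\bar\rho_2=2$, and the thresholds at $\bar f$ sum to at most $1/4$. A case distinction based on $\bar\rho_l$ would wrongly predict $f^*>0$.

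\section*{Appendix A: Proof of Lemma~\ref{lem:sub}}

For any design, let
\[
H(r)\triangleq\sum_{n=1}^Np_n\int_{\mathcal A_l(r,s_{l,n})}x_{l,n}\,d\mu_l
\]
be the pico time spent on requests with rate ratio above $r\ge0$. In particular, $H(0)$ is the total pico time in \eqref{eq:constr}. By \eqref{eq:M}, the identity $\rho=\int_0^\infty\mathbf 1\{\rho>r\}\,dr$ and Tonelli's theorem,
\begin{align}
m_l-M_l(\mathbf s_l,\mathbf x_l)&=\sum_{n=1}^Np_n\int_{\mathcal K_l}\rho_l(\xi,s_{l,n})\,x_{l,n}(\xi)\,\mu_l(d\xi)\nonumber\\
&=\int_0^\infty H(r)\,dr.\label{eq:layer}
\end{align}

Suppose that the design is feasible. Then $H(r)\le H(0)\le f$. Also $q\triangleq\sum_np_ns_{l,n}\le S_{C_l}$, because at most $C_l$ files are stored. Since $x_{l,n}\le1$ and $\mathcal A_l(r,0)\subseteq\mathcal A_l(r,1)$,
\[
H(r)\le q\,\mu_l(\mathcal A_l(r,1))+(1-q)\,\mu_l(\mathcal A_l(r,0))\le F_l(r).
\]
Therefore
\begin{equation}
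H(r)\le\min\{f,F_l(r)\}\quad\text{for all }r\ge0.\label{eq:key}
\end{equation}

For the design \eqref{eq:s}--\eqref{eq:x}, monotonicity of $F_l$ and \eqref{eq:inv} give
\[
H(r)=F_l(\max\{r,\rho_l(f)\})=\min\{f,F_l(r)\}.
\]
Taking $r=0$ shows that this design is feasible. It attains \eqref{eq:key} at every level, so by \eqref{eq:layer} it is optimal and the first equality in \eqref{eq:area} holds.

Finally, by \eqref{eq:thr} and monotonicity, for $r,u\ge0$,
\[
u<F_l(r)\ \Longrightarrow\ r<\rho_l(u)\ \Longrightarrow\ u\le F_l(r).
\]
The section at $r$ of the region $\{(r,u):0\le u\le f,\ 0\le r<\rho_l(u)\}$ thus has length $\min\{f,F_l(r)\}$. Both integrals in \eqref{eq:area} are therefore the area of this region.\hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma~\ref{lem:master}}

For any choice of thresholds, $\sigma(u)\triangleq\sum_l\rho_l(u)$ is strictly decreasing on $[0,\bar f]$ and zero beyond. Suppose that the thresholds can be chosen with $\sigma(f_0)=1$ at some time $f_0$. Then $\sigma>1$ before $f_0$ and $\sigma<1$ after $f_0$, and \eqref{eq:area} gives
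\[
\tau(f)-\tau(f_0)=\int_{f_0}^f(1-\sigma(u))\,du>0\quad\text{for all }f\ne f_0.
\]
Hence any such $f_0$ is the unique minimizer.

To find one, start from any choice of thresholds and put $f_0\triangleq\inf\{u\ge0:\sigma(u)\le1\}\in[0,\bar f]$. Let $a_l$ and $b_l$ be the right and left limits of $\rho_l(u)$ at $f_0$, taking $b_l\triangleq\bar\rho_l+1$ if $f_0=0$. Then $\sum_la_l\le1\le\sum_lb_l$. Condition \eqref{eq:thr} is preserved under limits, and $\bar\rho_l+1$ satisfies it at time $0$. So $a_l$, $b_l$ and all numbers between them are thresholds at $f_0$. Some point on the segment from $(a_l)_l$ to $(b_l)_l$ has coordinate sum one, as required.

It remains to test \eqref{eq:edge} at the endpoints. The thresholds at $0$ form the interval $[\hat\rho_l,\infty)$, which gives (i). The thresholds at $\bar f$ form an interval containing $0$, so any choice with sum at least one can be scaled down to sum one, which gives (ii). Since $f^*\in[0,\bar f]$, (iii) follows.\hfill$\blacksquare$

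\end{document}
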